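# The Reach of Piecemeal Causal Inference

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

If studies are limited to a fixed number of variables, conditional independence facts leave almost every large causal graph underdetermined, even up to Markov equivalence. But studies report distributions, not only independences. This article determines what all of that evidence reveals about a typical graph on $n$ binary variables, with no bound on how many causes a variable may have. When the graph and its conditional probabilities are drawn uniformly at random, studies of a fixed size, independent of $n$, identify the Markov equivalence class with probability tending to one. If one instead demands success for all conditional probabilities outside a null set, there is a sharp threshold at studies of $\kappa n$ variables, where $\kappa=0.1100\ldots$ is the point at which binary entropy equals one half. Below that threshold, I determine to first order how much information is lost.

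## 1 Introduction

Nobody has measured, in one group of patients, everything that might bear on diabetes. One team records diet and blood sugar, another records sleep and weight, and a third records weight, income, and diet. Any comprehensive causal theory of the disease must be assembled from such fragments. How large do the fragments have to be?

Mayo-Wilson ([2011], [2014]) gives a discouraging answer. Whatever fixed limit is placed on the size of studies, almost all sufficiently large causal graphs have rivals that one comprehensive study would eliminate, but that agree with every conditional independence fact the small studies can establish. He calls this the problem of piecemeal induction. He also points out that data contain more than independence facts, and he asks how frequent and how severe the problem is when other distributional information is used.

I answer that question for binary variables, allowing the researcher to use everything the studies could report. The answer depends on the standard of success.

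If one wants to be right with high probability, the pessimistic conclusion is reversed. Studies of bounded size suffice, however many variables there are, even though a typical variable has a number of direct causes proportional to $n$. If one wants to be right with probability one, studies must contain about eleven per cent of the variables, and that figure is sharp.

Section 2 describes the evidence and reviews earlier work. Sections 3 and 4 state and explain the new theorems for the two standards. Section 5 discusses their limits. The proofs are in the appendices.

## 2 Causal Inference from Marginal Distributions

Let each of $n$ variables $X_v$ take the values $\pm1$. A *causal model* consists of a directed acyclic graph (DAG) $G$ on these variables and a *mechanism* $\theta_v$ for each of them. The mechanism is a table giving the mean $\theta_v(u)\in(-1,1)$ of $X_v$ for every configuration $u$ of its parents $Pa(v)$. The causal Markov condition then fixes the population distribution:

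$$P(x)=2^{-n}\prod_v\bigl(1+x_v\,\theta_v(x_{Pa(v)})\bigr).$$

No functional form is imposed on the mechanisms.

Two graphs are *Markov equivalent* if they entail the same conditional independences. Equivalent graphs represent the same distributions, so the equivalence class is the natural target even for a study of all $n$ variables.

The *$k$-evidence* of a model is the collection of its marginal distributions on sets of at most $k$ variables. It is what one would learn by conducting every study of that size with unlimited samples. Mayo-Wilson's theorem concerns one part of this evidence.

**Theorem 1 (Mayo-Wilson [2014], Theorem 9):**
Fix $k$. As $n\to\infty$, the proportion of DAGs that share all their conditional independences on at most $k$ variables with some inequivalent DAG tends to one.

To see that something is left out, suppose that exercise affects blood sugar only through weight, and that variables can be measured only in pairs. Every pair is dependent, so independence facts cannot separate this chain from a triangle with a direct link from exercise to blood sugar. In the chain, however, the correlation between the ends is the product of the other two correlations. A triangle satisfies that equation only for a null set of mechanisms. Neglecting null sets of mechanisms is also the usual justification for the faithfulness condition (Meek [1995]).

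What follows from independence facts alone is now well understood. Tillman, Danks, and Glymour ([2008]) give an algorithm for combining them. Wienöbst and Liśkiewicz ([2020]) and Kocaoglu ([2023]) characterize the graphs that share all independences of low order.

Less is known about the remaining evidence, whose analysis Janzing ([2018]) places within the 'causal marginal problem'. Pairs suffice for trees (Chow and Liu [1968]). If no variable has more than $d$ parents, marginals of size proportional to $d$ suffice (Wocjan, Janzing, and Beth [2002]). Liu and Chen ([2026]) show that $d+1$ is the right size for that class, and they observe that numerical tables can say more than the independences they contain. Mayo-Wilson ([2019]) shows that assumptions such as Gaussianity help. Budroni, Miklin, and Chaves ([2016]) identify structures that given marginals cannot refute.

These results do not settle the typical case. A typical DAG contains variables with about $n/2$ parents, so bounds in terms of $d$ call for studies of half of all the variables.

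## 3 The Frequency of Piecemeal Underdetermination

Theorem 1 treats all DAGs as equally likely. To ask how often the full evidence is misleading, one must also weight the mechanisms. I use volume: given the graph, all entries $\theta_v(u)$ are independent and uniform on $(-1,1)$. Call the result the *uniform prior*. It is the familiar prior of Cooper and Herskovits ([1992]), and it satisfies faithfulness with probability one.

**Theorem 2:**
There is an absolute constant $k_0$ such that, under the uniform prior, the Markov equivalence class can be inferred from the $k_0$-evidence with a probability of error that tends to zero as $n\to\infty$. The posterior probability of the true class, given that evidence, tends to one in probability.

Thus, for studies of the same fixed size and the same distribution of graphs, independence facts almost never determine the class, while the full evidence almost always reveals it. This happens although the evidence consists of polynomially many numbers and the mechanisms have exponentially many free parameters.

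Most of the graph can be found with very small studies.

**Theorem 3:**
There is a constant $c>0$ and an explicit rule, using only the $3$-evidence, that assigns a set of direct causes to each variable. Under the uniform prior, the expected number of variables whose assigned set is not exactly right is $O(n^{1-c})$.

The idea is that the mean of a variable $X_y$ is an average of many unrelated table entries. It is therefore small, and how small it is reveals roughly where $y$ stands in the causal order. Multiplying $X_y$ by one of its parents merely changes some signs in that average, so the product has a mean of the same typical size. Multiplying by an earlier variable that is not a parent shrinks every term. The shrinkage can be slight, but it can be detected by repeating the comparison over many small sets of known parents.

Using the typical behaviour of independently chosen mechanisms to learn causal direction is an established idea (Janzing, Hoyer, and Schölkopf [2010]). So is reading causal order from the scale of variables in random linear models (Reisach, Seiler, and Weichwald [2021]). Two further difficulties arise here. An indirect cause may be almost determined by the direct causes, and one must show that the remaining uncertainty is detectable. Also, the earliest variables have too few parents for averaging to work. Their joint distribution has to be reconstructed from its traces in their distant effects.

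## 4 The Extent of Piecemeal Underdetermination

Theorem 2 depends on a prior, and it tolerates a small positive volume of errors. A comprehensive study offers more: for each graph, it identifies the class for all mechanisms outside a null set. How large must piecemeal studies be to offer the same guarantee?

Let $\mu_G$ be the distribution of the $k$-evidence when the graph is $G$ and the mechanisms are uniform. Call $G$ and $H$ *$k$-confusable* if $\mu_G$ and $\mu_H$ are not mutually singular. This notion is unchanged if the uniform distribution is replaced by any positive density.

If inequivalent graphs are confusable, then every inference rule errs on a set of mechanisms of positive volume for at least one of them. Call $G$ *$k$-identifiable* if it is confusable only with equivalent graphs. In that case, for almost all of $G$'s mechanisms, the evidence gives its class posterior probability one. This holds for every prior that gives each graph positive weight and its mechanisms a positive density. A denser graph can imitate the evidence, but only in the way the triangle imitates the chain.

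Let $h(p)=-p\log_2p-(1-p)\log_2(1-p)$, and let $\kappa=0.1100\ldots$ be the solution of $h(\kappa)=\frac12$ in $(0,\frac12)$. 'Almost every DAG' means a proportion tending to one as $n\to\infty$.

**Theorem 4:**
Fix $\varepsilon>0$.

(1) If $k\ge(\kappa+\varepsilon)n$, then almost every DAG is $k$-identifiable. Given such a DAG, its mechanisms can also be computed from the $k$-evidence, outside a null set.

(2) If $k\le(\kappa-\varepsilon)n$, then almost every DAG fails to be $k$-identifiable.

The constant has a simple source. The largest mechanisms have about $2^{n/2}$ entries, and the evidence consists of about $2^{h(k/n)n}$ numbers. The two counts cross at $k=\kappa n$.

Counting proves neither half of the theorem, however. Above the threshold the numbers might be redundant, or might fit a graph with a different causal order. Below it they might determine the graph without determining the mechanisms. The proof excludes both possibilities. In particular, the studies need be less than a quarter of the size of the largest set of direct causes.

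One can also say what is lost below the threshold. Divide a DAG into *layers*: first the variables without parents, then those without parents once the first layer is deleted, and so on. List the variables layer by layer, breaking ties by name, and call a variable's place in the list its *position*. A set of variables is *ancestral* if it contains the parents of its members.

**Theorem 5:**
Fix $0<t<1$ and $\varepsilon>0$, and let $k=\lfloor t\kappa n\rfloor$. For almost every DAG $G$:

(1) In every graph $k$-confusable with $G$, the first $\lfloor(t-\varepsilon)n\rfloor$ variables of $G$ form an ancestral set, and on that set the two graphs are Markov equivalent.

(2) If the edges into positions beyond $(t+\varepsilon)n$ are redrawn uniformly, keeping the layers fixed, then the new graph is $k$-confusable with $G$ with probability $1-o(1)$.

(3) The graphs $k$-confusable with $G$ fall into $2^{(1-t^2+o(1))n^2/2}$ Markov equivalence classes.

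By this stricter standard, studies of size $k$ settle the causal structure of about the first $k/\kappa\approx9.09k$ variables, and almost nothing about the causes of the rest.

## 5 Conclusion

For typical graphs, the problem of piecemeal induction depends both on the evidence one uses and on the guarantee one seeks. Bounded studies almost always fail if only their independences are used, and almost always succeed if their distributions are used. A guarantee as strong as that of a comprehensive study requires a fraction $\kappa$ of the variables.

Several questions remain. First, the constant $k_0$ supplied by the proof is large, and I have not determined its least value.

Second, the proofs of Theorems 2 and 3 use numerical properties of the uniform prior. I do not claim them for priors that favour nearly deterministic mechanisms. Theorems 4 and 5 have no such dependence.

Third, like Theorem 1, the results concern population distributions. The means used in Section 3 are exponentially small, so estimating them would require very large samples.

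Finally, uniformly random DAGs are dense. The corresponding thresholds for sparse graphs, for variables with more states, and for experimental data remain to be found.

## Appendix A

### A1. Notation and Previous Results

Write $[m]=\{1,\dots,m\}$, let $\triangle$ denote symmetric difference, and let $\log$ have base two. I drop the braces around singletons. For a set $I$ of vertices, $Pa(I)$ is the union of their parent sets.

The symbols $P$ and $E$ refer to the population distribution of a given model. The symbols $\Pr$ and $\mathbb E$ refer to the random choice of model. Put

$$\chi_R=\prod_{v\in R}X_v,\qquad \hat P(R)=E[\chi_R].$$

The $k$-evidence is equivalent to the list of the $\hat P(R)$ with $|R|\le k$. Each is a polynomial in the mechanisms. A property holds *generically* if it holds outside the zero set of some nonzero polynomial. The letter $c$ denotes positive absolute constants, and no implied constant depends on $n$.

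**Proposition 1 (Verma and Pearl [1990]; Chickering [1995]; Meek [1995])**
DAGs are Markov equivalent if and only if they have the same adjacencies and unshielded colliders, and then they represent the same distributions. A conditional independence holds for all mechanisms if the corresponding $d$-separation holds. Otherwise it fails generically.

**Proposition 2 (Robinson [1973]; Stanley [1973])**
There is a constant $\rho>0$ such that the number $\mathrm{dag}(n)$ of labelled DAGs on $n$ vertices is within constant factors of $n!\,2^{\binom n2}\rho^{-n}$.

**Proposition 3**
Let $\xi$ be a vector of independent uniform variables on $(-1,1)$.

(1) A linear form in $\xi$ with standard deviation $\sigma>0$ exceeds $s\sigma$ in absolute value with probability at most $2e^{-s^2/6}$ (Hoeffding [1963]). Its density is log-concave, and hence at most $1/\sigma$ (Lovász and Vempala [2007]).

(2) For a square matrix $Z$, the Hanson–Wright inequality (Rudelson and Vershynin [2013]) gives
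$$\Pr\bigl(|\xi^\top Z\xi-\tfrac13\operatorname{tr}Z|>s\bigr)\le2\exp\bigl(-c\min(s^2/\|Z\|_F^2,\ s/\|Z\|)\bigr).$$

I also use two standard facts about complex algebraic sets (Harris [1992]). The dimension of a family is at most the dimension of its base plus the largest dimension of a fibre. An algebraic cone that meets an $s$-dimensional linear subspace only at the origin has codimension at least $s$.

### A2. Random Graphs

From now on vertices are named by their positions in $G$. Inference rules are not given these positions.

Call two vertices *free* if their layers differ by at least two. Adding or deleting a forward edge between free vertices changes no layer. So, given the layers and all other edges of a uniform DAG, the edges between free pairs are independent fair coins. This observation and bounds like the first one below are in Schmid and Sly ([2022]).

**Lemma 1**

(1) The probability that some layer beginning in $[b]$ has at least $s$ members is $O(b\,2^{-\binom s2})$.

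(2) Fix $i$ positions beyond $b$, an interval $J\subseteq[b]$, and a pattern specifying which of those $i$ vertices are to be children. The number of vertices in $J$ with that pattern is within $\tau$ of $2^{-i}|J|$, except with probability $O(b\,e^{-c\tau^2/b})$.

**Proof**
A layer with exactly $s$ members, $p$ predecessors, and $q=n-p-s$ successors occurs with probability at most

$$\frac{n!}{p!\,s!\,q!}\cdot\frac{\mathrm{dag}(p)\,\mathrm{dag}(q)\,2^{ps+pq+sq}}{\mathrm{dag}(n)}=O\Bigl(\frac{\rho^s}{s!}\,2^{-\binom s2}\Bigr).$$

Summing gives (1). For (2), every vertex of $[b]$ outside the last two layers meeting $[b]$ is free with all vertices beyond $b$. Use (1) to bound each of those two layers by $\tau/4$, and apply Hoeffding's inequality to the other vertices. ∎

In particular, with probability $1-o(1)$, every layer has at most $\log n$ members.

## Appendix B

### B1. Proofs of Theorems 2 and 3

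The following stronger form of Theorem 3 is the main step. Taking $k=3$ and summing over $y$ gives the form stated in Section 3.

**Theorem 3 (full statement)**
There is an absolute constant $c>0$ with the following property. For each fixed $k\ge3$, there is a rule using the $k$-evidence that misidentifies the parent set of the variable in position $y$ with probability $O_k(y^{-c(k-2)})$.

For a set $S$ of vertices, define

$$N(S)=\sum_{R\subseteq S}\hat P(R)^2,\qquad N_m(S)=\sum_{R\subseteq S,\ R\not\subseteq[m]}\hat P(R)^2.$$

Both increase with $S$, and

$$1\le N(S)\le2^{|S\cap[m]|}+N_m(S).$$

I estimate these sums by the usual device of taking two independent samples $X,X'$ from $P$. With $z_v=X_vX'_v$, we have $\hat P(R)^2=E\prod_{v\in R}z_v$.

**Lemma 2**
Fix an integer $a$. For $1\le m<y$, with probability $1-O_a(2^{-cm})$,

$$N_m(Pa(y)\cup T)\le2^{-0.07m}\quad\text{for all }T\subseteq[y-1]\text{ with }|T|\le a.$$

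**Proof**
For $m<v<y$, put $\tau=v/1000$. Consider three conditions on $G$:

- $|Pa(y)\cap[v-1]|\le v/2+\tau$.
- For every $s\le v$, the set $Pa(y)\cup Pa(v)$ contains at least $\frac34(v-s)-\tau$ of the vertices $s,\dots,v-1$.
- Any seven vertices of $[v-1]$, the least being $s$, have between them at least $\frac{127}{128}(s-1)-\tau$ parents in $[s-1]$.

By Lemma 1, these hold for all such $v$ with probability $1-O(2^{-cm})$. Fix a graph satisfying them.

Distinct table entries are independent, with mean zero and variance $\frac13$. So, after averaging over the mechanisms, $z$ has the distribution

$$Q(z)=2^{-n}\prod_i\bigl(1+\tfrac13z_i\,\mathbf 1[z=1\text{ on }Pa(i)]\bigr).$$

Let $S'=(Pa(y)\cup T)\cap[v-1]$ and $U=S'\cup Pa(v)$. Then

$$\mathbb E\sum_{R\subseteq S'}\hat P(R\cup v)^2=\tfrac13\,2^{|S'|}\,Q(z=1\text{ on }U)\le2^{|S'|}\sum_{I\subseteq[v-1]}3^{-|I|}\,2^{-|U\cup Pa(I)|}.\tag{1}$$

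For the inequality, restrict $Q$ to $[v-1]$, bound each coefficient $\frac13z_i$ by $\frac13$, and expand the product.

Group the sets $I$ by their seven largest members, and let $s$ be the least of these. A set with fewer than seven members forms a group by itself, with $s=1$. There are $O(v^7)$ groups. In each, $\sum3^{-|I|}\le(4/3)^{s-1}$ and

$$|U\cup Pa(I)|\ge\tfrac{127}{128}(s-1)+\tfrac34(v-s)-2\tau.$$

Since $\frac{127}{128}-\log\frac43>0.577$ and $|S'|\le v/2+\tau+a$, expression (1) is $O_a(v^7\,2^{-0.074v})$.

For each $v$ there are $O_a(v^a)$ possible sets $S'$. Sum $\sum_{R\subseteq S'}\hat P(R\cup v)^2$ over these sets and over $m<v<y$. The total bounds every $N_m(Pa(y)\cup T)$, and its expectation is $O_a(2^{-0.073m})$. Markov's inequality completes the proof. ∎

Now fix $y$ and write $S=Pa(y)$. For $x<y$, define

$$\alpha(x)=\frac1{N(S)}\sum_{R\subseteq S}\hat P(R)\hat P(R\triangle x),\qquad\beta(x)=\frac1{N(S)}\sum_{R\subseteq S}\hat P(R\triangle x)^2.$$

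Clearly $\beta(x)=1$ if $x\in S$. The next lemma separates the other predecessors from the parents.

**Lemma 3**
For $1\le m<y$, with probability $1-O(2^{-cm})$, every $x\in[y-1]\setminus S$ has $\beta(x)\le1-2^{-m}$.

**Proof**
We may assume that $m$ is large. Put $S_0=S\cap[m]$. By Lemma 1, we may fix a graph with $|S_0|\le0.51m$. If $x>m$, then $\beta(x)\le N_m(S\cup x)$, and Lemma 2 suffices.

Let $x\le m$, and set

$$D=\sum_{R\subseteq S_0}\bigl(\hat P(R)^2-\hat P(R\cup x)^2\bigr)=E\Bigl[(1-z_x)\prod_{v\in S_0}(1+z_v)\Bigr].$$

Define a distribution $\pi$ for $(X,X')$ on $[m]$, one vertex at a time. At $v$, draw $X_v$ and $X'_v$ independently from the mechanism, conditioned to agree if $v\in S_0$ and to disagree if $v=x$. With $t_v=\theta_v(X_{Pa(v)})\theta_v(X'_{Pa(v)})$, agreement has probability $(1+t_v)/2$ before conditioning. Therefore

$$D=E_\pi\Bigl[(1-t_x)\prod_{v\in S_0}(1+t_v)\Bigr].$$

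Apply Jensen's inequality first to $\ln D$ and then to each resulting term. For $\lambda>0$, this gives

$$D^{-\lambda}\le E_\pi(1-t_x)^{-\lambda}\prod_{v\in S_0}E_\pi(1+t_v)^{-\lambda}.\tag{2}$$

The $\pi$-distribution of the two parent configurations of $v$ depends only on earlier mechanisms. For fixed configurations, $t_v$ is distributed as $\xi^2$ or as $\xi\xi'$, where $\xi,\xi'$ are independent and uniform on $(-1,1)$. Now

$$-\mathbb E\ln(1+\xi\xi')=\sum_{i\ge1}\frac1{2i(2i+1)^2}=2-\ln2-\frac{\pi^2}{8}=0.0731\ldots<0.11\ln2.$$

So a small absolute constant $\lambda\in(0,1)$ satisfies $\mathbb E(1+\xi\xi')^{-\lambda}\le2^{0.11\lambda}$. The same bound is immediate for $\xi^2$. The factor for $x$ has bounded conditional expectation, since $\lambda<1$.

Integrating (2) over the mechanisms, from last to first, gives $\mathbb ED^{-\lambda}=O(2^{0.0561\lambda m})$. By Markov's inequality, $D\ge2^{-0.06m}$ for all these $x$, with probability $1-O(2^{-cm})$. When the conclusion of Lemma 2 also holds,

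$$1-\beta(x)\ge\frac{D-N_m(S\cup x)}{N(S)}\ge\frac{2^{-0.06m}-2^{-0.07m}}{2^{0.51m}+1}\ge2^{-m}.\qquad∎$$

To connect these quantities with the evidence, write $P(u)=P(X_S=u)$. For any function $f$ of the predecessors of $y$,

$$E[X_yf]=\sum_u\theta_y(u)\,P(u)\,E[f\mid u].\tag{3}$$

Given $G$ and the earlier mechanisms, this is a linear form in independent uniform variables. By Parseval's identity, its variance for $f=\chi_T$ is

$$\tfrac13\sum_uP(u)^2E[\chi_T\mid u]^2=\tfrac13\,2^{-|S|}\sum_{R\subseteq S}\hat P(R\triangle T)^2.\tag{4}$$

This is at most $\sigma_y^2=\frac13\,2^{-|S|}N(S)$, with equality when $T\subseteq S$.

Define the *level* of a set by $\ell(R)=-4\log|\hat P(R)|$. Call a probability *negligible* if it is $O(y^{-a})$ for every $a$.

**Lemma 4**
Except with negligible probability, the following hold for all $T\subseteq[y-1]$ with $|T|\le2$.

(1) If $T\subseteq S$, then $\ell(T\cup y)=y+O(y^{0.6})$.

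(2) If $w\in T\setminus S$, then $\ell(T\cup y)\ge y+0.14w-O(y^{0.6})$.

(3) Every vertex $v$ has $\ell(v)=v+O(\max(v,y)^{0.6})$.

**Proof**
By Lemmas 1 and 2, we may assume that $|S|=y/2+O(y^{0.6})$ and that the bound of Lemma 2 holds for all $m\ge y^{0.6}$. These events do not involve $\theta_y$, and they give $\sigma_y=2^{-y/4+O(y^{0.6})}$.

By Proposition 3, except with negligible probability, each $|\hat P(T\cup y)|$ lies between $2^{-y^{0.6}}$ and $y$ times its conditional standard deviation. This proves (1), and it proves (2) when $w\le y^{0.6}+1$. For larger $w\in T\setminus S$, every set $R\triangle T$ in (4) contains $w$. The variance is then at most $2^{-|S|}N_{w-1}(S\cup T)\le2^{-|S|-0.07(w-1)}$, which gives (2).

For (3), apply (1) to each $v\ge y^{0.6}$ and sum the probabilities of failure. For smaller $v$, use $\ell(v)\ge0$, the inequality $\sigma_v^2\ge2^{-v}/3$, and the density bound. ∎

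Let $r=k-2$. For a set $W$ of vertices, put $K=\binom{|W|}r$ and

$$\Gamma_W(f,g)=\frac1K\sum_{T\subseteq W,\ |T|=r}E[X_y\chi_Tf]\;E[X_y\chi_Tg].$$

The ratios

$$\hat\alpha(x)=\frac{\Gamma_W(1,X_x)}{\Gamma_W(1,1)},\qquad\hat\beta(x)=\frac{\Gamma_W(X_x,X_x)}{\Gamma_W(1,1)}$$

can be computed from the $k$-evidence.

**Lemma 5**
Fix $G$ and the mechanisms before $y$, and suppose that $N_m(S)\le2^{-0.07m}$ for $m=\lfloor y/5\rfloor$. Fix $W\subseteq S\setminus[m]$ with $|W|\ge y/10$. Except with negligible probability over $\theta_y$, for all $x<y$,

$$\hat\alpha(x)=\alpha(x)+O_k(y^{-0.4r}),\qquad\hat\beta(x)=\beta(x)+O_k(y^{-0.4r}).$$

**Proof**
Let $B$ be the matrix with $K$ rows and entries $B(T,u)=P(u)\chi_T(u)$. Then

$$BB^\top(T,T')=2^{-|S|}\sum_{R\subseteq S}\hat P(R)\hat P(R\triangle T\triangle T').$$

The diagonal entries equal $3\sigma_y^2$. If $T\ne T'$, then in each term one of the two sets is not contained in $[m]$. By Cauchy–Schwarz, the entry is at most $6\sigma_y^2\sqrt{N_m(S)}$ in absolute value. Since $K\le y^r$, it follows that $\|B\|^2\le4\sigma_y^2$ for large $y$.

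For $f,g\in\{1,X_x\}$, let $D_f$ be diagonal with entries $E[f\mid u]$. By (3), $K\Gamma_W(f,g)=\theta_y^\top Z\theta_y$, where $Z=D_fB^\top BD_g$. This matrix has norm at most $4\sigma_y^2$ and rank at most $K$.

By Proposition 3, $\Gamma_W(f,g)$ is within $\sigma_y^2K^{-0.4}$ of its mean, except with probability $2e^{-cK^{0.2}}$. That mean is $\frac13\sum_uP(u)^2E[f\mid u]E[g\mid u]$. By Parseval's identity, the three relevant means are $\sigma_y^2$, $\sigma_y^2\alpha(x)$, and $\sigma_y^2\beta(x)$, and $|\alpha(x)|,\beta(x)\le1$. Since $K$ has order $y^r$, a union bound over $x$ finishes the proof. ∎

**Proof of Theorem 3**
Given a variable $y$, compute $L=\ell(y)$ and

$$W=\{w:\ L/4<\ell(w)\le L/2,\ \ \ell(\{w,y\})\le1.01L\}.$$

Declare $x\ne y$ a parent of $y$ in exactly the following cases:

(a) $\ell(x)>3L/4$, and $\ell(\{w,x,y\})\le1.01L$ for every $w\in W$;

(b) $\ell(x)\le3L/4$, and $\hat\beta(x)\ge1-L^{-r/3}$.

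If a quantity is undefined, answer arbitrarily.

To analyse the rule, we may take $y$ large and assume the conclusions of Lemma 4 at $y$ and at every later position. Then $L=y+O(y^{0.6})$. A vertex with $L/4<\ell(w)\le L/2$ has position within $O(y^{0.6})$ of $[y/4,y/2]$. By parts (1) and (2) of Lemma 4,

$$W=\{w\in S:\ L/4<\ell(w)\le L/2\}.\tag{5}$$

So $W$ lies beyond position $y/5$. By Lemma 1, it has at least $y/10$ members, except with negligible probability.

Suppose $\ell(x)>3L/4$, so that $x>0.7y$. There are three possibilities.

- If $x<y$, Lemma 4 shows that test (a) is passed exactly when $x\in S$.
- If $y<x\le2y$, Lemma 1 supplies, except with negligible probability, a vertex $w\in(0.3y,0.4y]$ that is a parent of $y$ but not of $x$. Then $w\in W$. Lemma 4 at $x$ gives $\ell(\{w,x,y\})\ge1.04y-O(y^{0.6})$, so $x$ is rejected.
- If $x>2y$, then $\ell(\{w,x,y\})\ge x-O(x^{0.6})$ for every $w\in W$, so $x$ is rejected.

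Suppose instead that $\ell(x)\le3L/4$, so that $x<y$. The set in (5) depends on $\theta_y$ only through $L$. Given the graph and the earlier mechanisms, it takes at most $2y+1$ values as $L$ varies. By a union bound, Lemma 5 therefore applies to the actual set $W$.

Apply Lemma 3 with $m=\lfloor(r/4)\log y\rfloor$. Except with probability $O_k(y^{-cr})$, every $x\in[y-1]\setminus S$ has $\beta(x)\le1-y^{-r/4}$, whereas every parent has $\beta(x)=1$. Since $0.4>\frac13>\frac14$, test (b) separates them. ∎

**Proof of Theorem 2**
Choose $k_0$ so that the probabilities of failure in the preceding proof are $O(y^{-2})$. Fix $\varepsilon>0$. For a sufficiently large constant $M$, all the conclusions of that proof hold at all $y\ge M$ with probability at least $1-\varepsilon$. I show that, on this event, the class can be recovered with further probability of error at most $\varepsilon+o(1)$.

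*Reduction to a bounded set.* Put $F_m=\{v:\ell(v)\le2m\}$, which is determined by the evidence. For $m\ge M$, Lemma 4 gives $[m]\subseteq F_m\subseteq[4m]$. The parents of all variables outside $F_M$ have been found.

Let $A$ be the smallest set that contains $F_{4M}$ and contains the parents of each of its members outside $F_M$. Then $A\subseteq[16M]$. It is ancestral, because the parents of members of $F_M$ lie in $[4M]\subseteq F_{4M}$. By Proposition 1, it remains only to find the conditional independences within $A$.

*Estimating the distribution of that set.* For $S_0\subseteq[16M]$ and $x\in[16M]\setminus S_0$, put

$$\gamma(S_0,x)=\frac1{N(S_0)}\sum_{R\subseteq S_0}\hat P(R)\hat P(R\cup x).$$

Let $m=\lfloor\log\log n\rfloor$. Call $y$ a *candidate* if $\ell(y)\ge n/2$ and $Pa(y)\cap F_m=S_0$. I claim that, except with probability $o(1)$, the median of $\hat\alpha(x)$ over the candidates is $\gamma(S_0,x)+o(1)$.

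Let $F=F_m\cap[4m]$. This set depends only on the model restricted to $[4m]$, and on our event it equals $F_m$. Call $y\ge n/3$ *bad* if

$$N_m\bigl((Pa(y)\setminus F)\cup[16M]\bigr)>2^{-0.07m}.$$

By monotonicity and Lemma 2 with $a=16M$, each such $y$ is bad with probability $o(1)$.

Now condition only on the model on $[4m]$ and on the layers, assuming that none exceeds $\log n$ in size. The sets $Pa(y)\cap F$, for $y\ge n/3$, are then independent uniform subsets of $F$. Each is independent of whether that same $y$ is bad.

Markov's inequality therefore shows that, with probability $1-o(1)$, only $o(2^{-|F|}n)$ bad vertices have $Pa(y)\cap F=S_0$. Since $2^{|F|}\le\log^4n$, Chebyshev's inequality shows that, when $S_0\subseteq F$, at least $2^{-|F|}n/4$ vertices $y>2n/3$ have this pattern, again with probability $1-o(1)$. On our event, all of the latter are candidates, and every candidate has position at least $n/3$. So most candidates are not bad.

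A candidate that is not bad has $Pa(y)\cap[m]=S_0$ and $N_m(Pa(y)\cup x)=o(1)$. The numerator and denominator of its $\alpha(x)$ differ from those of $\gamma(S_0,x)$ by at most $N_m(Pa(y)\cup x)$. Lemma 5 now proves the claim.

*Finding the independences.* Each $\hat P(R)$ is a nonzero polynomial, since it equals $1$ when every table entry is $1$. There are only finitely many graphs on $[16M]$. By Proposition 1, there is thus a $\delta>0$, independent of $n$, such that with probability at least $1-\varepsilon$:

- $|\hat P(R)|\ge\delta$ for all $R\subseteq[16M]$;
- every conditional independence within $[16M]$ not entailed by $G$ violates one of its defining polynomial equations by at least $\delta$.

Starting from $\hat P(\emptyset)=1$, the recursion

$$\hat P(S_0\cup x)=\frac{\gamma(S_0,x)\,N(S_0)-\sum_{R\subsetneq S_0}\hat P(R)\hat P(R\cup x)}{\hat P(S_0)}$$

recovers all moments on $A$ with error $o(1)$, in a bounded number of steps. Testing the equations with tolerance $\delta/2$ then gives the conditional independences within $A$.

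So some rule errs with probability at most $2\varepsilon+o(1)$. Choosing the class of greatest posterior probability minimizes the probability of error, and $\varepsilon$ was arbitrary. Hence the error of that rule tends to zero.

Finally, let $p_i$ be the posterior probabilities of the classes. The expected posterior probability of the true class is $\mathbb E\sum_ip_i^2\ge(\mathbb E\max_ip_i)^2$, which tends to one. ∎

### B2. Proofs of Theorems 4 and 5

Graphs that are $k$-confusable remain confusable when $k$ is decreased. So it suffices to treat $k\ge2\delta n$, for an arbitrary fixed $\delta>0$. Fix also $0<\varepsilon<0.1$.

For $U\subseteq[y-1]$, define a linear map on functions $g$ of $X_U$ by

$$T_{y,U}\,g=\bigl(E[g\,\chi_R]\bigr)_{R\subseteq[y-1],\ |R|<k}.$$

Its entries are polynomials in the mechanisms before $y$. The evidence on $[y]$ consists of the evidence on $[y-1]$ together with the vector $T_{y,Pa(y)}\theta_y$.

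The plan is to show that these maps are generically injective before position $k/\kappa$ and generically surjective after it. In each case one suitable choice of parameters is enough, even a degenerate or complex one, because it shows that some minor is a nonzero polynomial.

Choose an integer $a$ so large that a set of size $2a$ has at least $2^a$ subsets of size at most $(2\kappa+\varepsilon)a$. This is possible because $h(\kappa+\varepsilon/2)>\frac12$.

Let $j=\lceil\delta n\rceil$. For $y\ge j$, let $I_y$ consist of the $\lceil\sqrt n\rceil$ positions just before $y$. Put $B_y=[y-1]\setminus I_y$ and $C_y=I_y\cap Pa(y)$. Call $G$ *regular* if the following hold for all $y\ge j$.

(R1) For $i\le3$, any $i$ members of $I_y\cup y$ have between them $(1-2^{-i})y\pm n^{0.6}$ parents in $B_y$.

(R2) $|C_y|\ge\sqrt n/3$. Each member of $B_y$ is a parent of at least $0.4|C_y|$ members of $C_y$. Any $2a$ members of $B_y$ have a common child in $C_y$.

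(R3) Each $w>y$ has a parent in $[y-1]\setminus Pa(y)$.

(R4) If $u\le j<w$, then some parent of $w$ in $[j]\setminus u$ is not adjacent to $u$.

Almost every DAG is regular. Indeed, given layers of size at most $\log n$, each vertex is free with all but $3\log n$ others. There are polynomially many requirements, and each fails with probability $\exp(-\Omega(n^{0.2}))$ by Hoeffding's inequality.

In what follows, $n$ is large. The next lemma supplies all the rank calculations. A *flip* reverses the sign of one variable.

**Lemma 6**
Let $\mathcal F$ be a complex vector space of dimension $d$. Let $\Phi(p)$ be a generically injective linear map from $\mathcal F$ to the functions on a cube $\{\pm1\}^Y$, and let $\Psi(q)$ be a linear map on those functions. Suppose their entries are polynomials in separate complex parameter vectors $p$ and $q$. Put $\mathcal K(p,q)=\operatorname{im}\Phi(p)\cap\ker\Psi(q)$. Assume:

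(i) each flip carries $\mathcal K(p,q)$ onto $\mathcal K(\phi(p,q))$, for some invertible affine map $\phi$ depending only on the flip;

(ii) for every nowhere-vanishing function $f$, the set $\{q:\Psi(q)f=0\}$ is empty or has codimension at least $d$.

Then $\Psi(q)\Phi(p)$ is generically injective.

**Proof**
Suppose not. Then $\mathcal K\ne0$ generically.

For each point of the cube, either generically all members of $\mathcal K$ vanish there, or generically some member does not. To see this, append to $\Psi\Phi$ the row of $\Phi$ belonging to that point, and compare generic ranks. By (i), the same alternative holds at every point. It must be the second, since $\mathcal K\ne0$. A complex vector space is not a finite union of proper subspaces, so generically $\mathcal K$ contains a nowhere-vanishing function.

Fix a generic $p$. Consider the pairs $([f],q)$ such that $[f]$ is a point of the projective space of $\operatorname{im}\Phi(p)$, the function $f$ vanishes nowhere, and $\Psi(q)f=0$. If $q$ has $s$ coordinates, then by (ii) this family has dimension at most $(d-1)+(s-d)<s$. Yet generic $q$ occurs in it, which is impossible. ∎

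**Lemma 7**
If $G$ is regular and $x<y\le k/(\kappa+\varepsilon)$, then $T_{y,Pa(y)\cup x}$ is generically injective.

**Proof**
If $y\le k$, every $R\subseteq[y-1]$ is allowed, and the claim follows from $P>0$. So let $y>k$. Write $U=Pa(y)\cup x$, and omit the subscript from $B_y,I_y,C_y$.

First consider a block of $2a$ variables, with configurations $(u,z)\in\{\pm1\}^a\times\{\pm1\}^a$. For a weight function $q$, consider the map

$$g\longmapsto\Bigl(\sum_{u,z}q(u,z)\,g(u)\,\chi_R(u,z)\Bigr)_{|R|\le(2\kappa+\varepsilon)a}.\tag{6}$$

If $g$ vanishes nowhere, the vanishing of its image imposes at least $2^a$ independent linear conditions on $q$. A flip merely permutes the entries of $q$ and changes signs in (6). By Lemma 6, with $\Phi$ the identity, (6) is generically injective. Fix a $q$ with values in $(0,1)$ for which it is injective.

By (R1), we can partition $B$ into at most $y/(2a)$ blocks and $O(n^{0.6})$ leftover vertices, so that each block has $a$ members in $U$ and $a$ outside it. By (R2), we can assign each block to a common child in $C$. One child may receive many blocks.

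Fix a configuration $s$ of $X_I$, and choose mechanisms as follows. The variables in $B$ are independent fair coins. For $v\in I$, the conditional probability that $X_v=s_v$ is the product of the weights $q$ of the blocks assigned to $v$, an empty product being $1$. Then $P(X_B=x_B,\,X_I=s)$ is a positive constant times the product of all the block weights.

Consider the map sending a function $g'$ of $X_{U\cap B}$ to the numbers

$$E\bigl[g'\,\mathbf 1[X_I=s]\,\chi_R\bigr],\tag{7}$$

where $R\subseteq B$ has at most $(2\kappa+\varepsilon)a$ members in each block. At the chosen mechanisms, it is a tensor product of copies of (6) and an injective map for the leftover vertices. So it is generically injective, and this holds for all $s$ simultaneously.

Each test function $\mathbf 1[X_I=s]\chi_R$ has degree at most $(\kappa+\varepsilon/2)y+O(n^{0.6})<k$. If $T_{y,U}g=0$, then (7) shows that $g$ vanishes on $X_I=s$ for every $s$. Hence $g=0$. ∎

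**Lemma 8**
If $G$ is regular and $y\ge k/(\kappa-\varepsilon)$, then $T_{y,Pa(y)}$ is generically surjective.

**Proof**
Let $\mathcal F$ be the span of the $\chi_R$ with $R\subseteq[y-1]$ and $|R|<k$. Define $\eta>0$ by $h(\kappa-\varepsilon)=\frac12-2\eta$. Then

$$d=\dim\mathcal F\le2^{(1/2-2\eta)y}.$$

By transposition, we must show that $f\mapsto\bigl(E[f\,\mathbf 1[X_{Pa(y)}=u]]\bigr)_u$ is injective on $\mathcal F$ for some parameters.

Again omit the subscript $y$, and write $\Pi_v=Pa(v)\cap B$. Let the variables in $B$ be independent fair coins, and let each $v\in I$ depend only on $\Pi_v$. The space $\mathcal F$ is invariant under flips. A flip acts on this family of models by an invertible affine change of parameters. This gives condition (i) in each application of Lemma 6 below.

*Step 1: average out $I\setminus C$, one variable at a time.* Averaging out $v$ sends $f$ to

$$\tfrac12(1+\theta_v)\,f|_{X_v=1}+\tfrac12(1-\theta_v)\,f|_{X_v=-1}.$$

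If $f$ vanishes nowhere, at most one table $\theta_v$ makes this zero. The table has $2^{|\Pi_v|}\ge d$ entries, by (R1). Apply Lemma 6, with $\Phi$ the composition of the earlier averaging maps. By induction, averaging out all of $I\setminus C$ is generically injective on $\mathcal F$. We are left with functions of the variables in $B\cup C$.

*Step 2: construct a linear code.* Identify $\{\pm1\}^B$ with $\mathbb F_2^B$. Let $b=\lceil(\frac12+\eta)y/|C|\rceil$, which is $O(\sqrt n)$. For each $v\in C$, choose $b$ linear forms in the coordinates $\Pi_v$, independently and uniformly. Let $\Lambda$ be their common kernel. Its dimension is at least $(\frac12-\eta)y-O(\sqrt n)$, so $|\Lambda|\ge d$.

I claim that, for some choice, the projection of $\Lambda$ onto $\Pi_v$ is injective for every $v\in C\cup y$. This is a standard first-moment argument for random linear codes. A nonzero vector whose support meets $\Pi_v$ for exactly $i$ members $v$ of $C$ lies in $\Lambda$ with probability $2^{-bi}$. By (R2), $i\ge0.4|C|$. By (R1), the nonzero vectors that could violate the claim fall into two groups.

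- At most $2^{y/8+O(n^{0.6})}$ of them vanish on $\Pi_v$ for three or more $v\in C$. Each lies in $\Lambda$ with probability at most $2^{-y/5}$.
- At most $2^{y/2+O(n^{0.6})}$ others vanish on some $\Pi_v$ with $v\in C\cup y$. Each lies in $\Lambda$ with probability at most $2^{-b(|C|-2)}\le2^{-(1/2+\eta)y+O(\sqrt n)}$.

The expected number of violations tends to zero, which proves the claim.

*Step 3: sum out $B\setminus\Pi_y$.* The remaining map is

$$(\Psi f)(x_{\Pi_y},x_C)=\sum_{x_{B\setminus\Pi_y}}f(x_B,x_C)\prod_{v\in C}P(x_v\mid x_{\Pi_v}).$$

Use the parameters $q_v(u)=P(X_v=1\mid X_{\Pi_v}=u)$, for $v\in C$. Fix a nowhere-vanishing $f$. Those equations in $\Psi f=0$ that have $x_C=(1,\dots,1)$ are homogeneous in $q$, so they define a cone.

Introduce a coordinate $s_\lambda$ for each $\lambda\in\Lambda$. Set $q_v(\lambda|_{\Pi_v})=s_\lambda$ for all $v\in C$, and set all other entries of $q$ to zero. By Step 2, this defines a linear subspace of dimension $|\Lambda|$.

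On this subspace, $\prod_vq_v(x_{\Pi_v})$ vanishes unless $x_B$ satisfies all the linear equations defining $\Lambda$. Projection onto $\Pi_y$ is injective on $\Lambda$, so the equation indexed by $\lambda|_{\Pi_y}$ becomes

$$f(\lambda,1,\dots,1)\,s_\lambda^{|C|}=0.$$

Thus the cone meets the subspace only at the origin, and its codimension is at least $|\Lambda|\ge d$. Lemma 6, with $\Phi$ the map from Step 1, completes the proof. ∎

The next lemma turns injectivity into a statement about arbitrary rivals. Nothing is assumed about a rival's density or causal order.

**Lemma 9**
Let $G$ be regular, and let $H$ be $k$-confusable with $G$. If $j\le J\le\min(n,k/(\kappa+\varepsilon))$, then $[J]$ is ancestral in $H$, and the two graphs are Markov equivalent on $[J]$. Moreover, the mechanisms of $G$ on $[J]$ are generically rational functions of the evidence on $[J]$.

**Proof**
For the last assertion, Lemma 7 lets us solve for $\theta_y$ from $T_{y,Pa(y)}\theta_y$ by Cramer's rule, one vertex at a time.

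Next, a polynomial in the evidence vanishes identically for $G$ if and only if it does for $H$. Otherwise its zero set would have measure one under one of $\mu_G,\mu_H$ and measure zero under the other. This agreement of identities is the only consequence of confusability that I use. By Proposition 1, it implies that the graphs have the same $d$-separations on at most $k$ variables.

*The set $[j]$.* Suppose $H$ has an edge $w\to u$ with $u\le j<w$. By (R4), take $v\in[j]\setminus u$ that, in $G$, is a parent of $w$ and is not adjacent to $u$. Let $S$ be the parent set in $G$ of the later of $u$ and $v$.

Given $S$, the vertex $v$ is $d$-separated from $u$ and $d$-connected to $w$ in $G$, and hence also in $H$. Take an active path in $H$ from $v$ to $w$. If it passes through $u$, stop it there. If it does not, extend it by $w\to u$, noting that $w\notin S$. Either way we obtain an active path from $v$ to $u$, a contradiction.

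So $[j]$ is ancestral in $H$, and the graphs are equivalent on $[j]$. Replace the part of $H$ on $[j]$ by that of $G$. By Proposition 1, this preserves the Markov equivalence class of $H$, and hence its identities.

*The inductive step.* Suppose that $j<y\le J$, that $A=[y-1]$ is ancestral in both graphs, and that they coincide on $A$. The maps $T_{y,U}$ are then the same for both. For $w\notin A$, put

$$b(w)=\bigl(\hat P(R\cup w)\bigr)_{R\subseteq A,\ |R|<k}.$$

For $U\subseteq Pa_G(y)$, consider the statement

$$b(w)\in\operatorname{im}T_{y,U}.\tag{8}$$

Since $T_{y,U}$ generically has full column rank, (8) is generically expressed by the vanishing of the minors of order $2^{|U|}+1$ of the augmented matrix. Substitute the rational formulas for the mechanisms on $A$, and clear denominators. The results are polynomial identities in the evidence.

Consequently (8) holds generically for one graph if and only if it does for the other. When it does, the minors vanish identically. So, for generic mechanisms on $A$, (8) then holds for all mechanisms outside $A$, including deterministic ones.

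If such mechanisms can make $X_w=X_x$ for some $x\in A$, then (8) forces $x\in U$. For otherwise $X_x$ and some function of $X_U$ would be distinct functions with the same image under $T_{y,Pa_G(y)\cup x}$, contrary to Lemma 7.

Among $y$ and its $H$-ancestors outside $A$, let $w$ be first in a topological order of $H$. Then $Pa_H(w)\subseteq A$. Any $x\in Pa_H(w)$ can be copied to $y$ in $H$ along a directed path through $w$, without changing the mechanisms on $A$. Since $b(y)\in\operatorname{im}T_{y,Pa_G(y)}$ holds for $G$, we obtain $Pa_H(w)\subseteq Pa_G(y)$.

Conversely, $b(w)\in\operatorname{im}T_{y,Pa_H(w)}$ holds for $H$, by the Markov condition. In $G$, any member of $Pa_G(w)\cap A$ can be copied to $w$. Therefore

$$Pa_G(w)\cap A\subseteq Pa_H(w)\subseteq Pa_G(y).$$

By (R3), $w=y$, and both inclusions are equalities. So $[y]$ is ancestral in both graphs, and they coincide on it. ∎

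**Lemma 10**
Suppose $G$ and $H$ are regular, have the same layers, and coincide on $[J]$, where $J\ge k/(\kappa-\varepsilon)$. Then they are $k$-confusable.

**Proof**
The evidence on $[J]$ has the same distribution for both graphs. It suffices to show that, for $y>J$, singularity of the distributions on $[y]$ implies singularity on $[y-1]$.

By Lemma 8, in either graph and for almost all earlier mechanisms, the new evidence $T_{y,Pa(y)}\theta_y$ is the image of a uniform point of a centred cube under a surjective linear map. Its density is therefore positive on a ball about the origin.

Suppose a Borel set $Z$ of values of the evidence on $[y]$ has measure one for $G$ and zero for $H$. For a value $e$ of the evidence on $[y-1]$, let $Z_e$ be the corresponding section. For almost every $e$ produced by $G$, the section $Z_e$ has full Lebesgue measure in some ball about the origin. For almost every $e$ produced by $H$, it is null in some such ball. These two conditions define disjoint Borel sets of values $e$. So the distributions on $[y-1]$ are singular. ∎

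**Proof of Theorem 5**
Take $\delta$, and the constant $\varepsilon$ of this subsection, sufficiently small. Part (1) is then Lemma 9.

The redrawn graph in part (2) is itself a uniform DAG, with the same layers as $G$. By Markov's inequality, for almost every $G$, a proportion $1-o(1)$ of the redrawings are regular. Part (2) follows from Lemma 10.

For part (3), note that a DAG is determined by its adjacencies and a topological order. In particular, an equivalence class has at most $n!$ members. Let $J_-=\lfloor k/(\kappa+\varepsilon)\rfloor$ and $J_+=\lceil k/(\kappa-\varepsilon)\rceil$, where $J_+<n$ because $t<1$ and $\varepsilon$ is small.

Lemma 9 fixes the adjacencies within $[J_-]$. So at most $n!\,2^{\binom n2-\binom{J_-}2}$ graphs are confusable with $G$.

On the other hand, varying only the free edges shows that at least $2^{\binom n2-\binom{J_+}2-O(n\log n)}$ graphs have the layers of $G$ and agree with it on $[J_+]$. For almost every $G$, at least half of all such graphs are regular, and hence confusable with $G$.

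The logarithm of the number of classes therefore lies between

$$\tfrac12(n^2-J_+^2)-O(n\log n)\quad\text{and}\quad\tfrac12(n^2-J_-^2)+O(n\log n).$$

Letting $\varepsilon\to0$ proves part (3). ∎

**Proof of Theorem 4**
Part (1) is Lemma 9 with $J=n$. Part (2) follows from Theorem 5(3), since confusable graphs remain confusable when $k$ is decreased. ∎
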